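# Approximability of Probabilistic Planning under Average Rewards: A Classification by Hidden Variable Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning problems are usually described by state variables and operators. When some variables are hidden, the optimal average reward cannot in general even be approximated. We ask which hidden variables are responsible for this. The type of a variable is the set of effects that operators may have on it, and the causal graph records the hidden variables on which these effects may depend. For every set of finite types we determine whether an approximation algorithm exists. With unrestricted sensing, it exists if and only if no type lets a variable return to a value it has left. Without sensing, the same criterion holds for arbitrary causal graphs, and for acyclic causal graphs the criterion is that no type contains a flip-flop. These results are for rational probabilities. With neither sensing nor causal dependencies, the criterion is the absence of a pattern of three effects that we call a trigger; here necessity is proved only for computable real probabilities. Rewards are nonnegative throughout, and a violated precondition ends all rewards. In particular, unobservable planning with STRIPS preconditions and unconditional probabilistic effects is approximable.

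## 1 Introduction

Partially observable Markov decision processes (POMDPs) model an agent that controls a stochastic system without seeing all of its state. In AI planning the system is given by state variables and by operators that change them. For an agent that works indefinitely, the quantity of interest is the best achievable reward per step.

Rintanen [2001] analyzed the complexity of this problem. Policy existence is EXP-complete under full observability, and NEXP-complete for stationary policies under partial observability. For unrestricted policies it is undecidable, even in the unobservable case (UMDPs) and even if an approximate answer suffices [Condon and Lipton, 1989; Madani *et al.*, 2003]. Rintanen concluded by suggesting a search for structural restrictions that make POMDPs easier. In deterministic planning such restrictions have been mapped in detail, in terms of the permitted effects [Bylander, 1994] and the causal graph [Chen and Giménez, 2010].

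For probabilistic problems, several sufficient conditions are known. The optimal average reward can be approximated for ergodic UMDPs [Chatterjee *et al.*, 2024] and revealing POMDPs [Asadi *et al.*, 2026]. Optimal success probabilities can be approximated for polynomially ambiguous automata [Daviaud *et al.*, 2021], for models with a constant hidden state [Bordais and Raskin, 2026], and for posterior-deterministic POMDPs [Fijalkow *et al.*, 2026]. For leaktight automata it is decidable whether the value is 1 [Fijalkow *et al.*, 2015]. These conditions concern the explicit transition system. None of them covers even unobservable STRIPS planning, in which a variable can be randomized repeatedly and an operator can fail irreversibly with an arbitrarily small probability.

In this paper we give conditions on the planning language that are both necessary and sufficient. We fix any collection of variable types and allow any number of hidden variables of these types. Three patterns inside a single type then decide whether the optimal average reward is approximable: a *cycle*, a *flip-flop* and a *trigger*. Which pattern matters depends only on whether there is sensing and on whether the causal graph is arcless, acyclic or arbitrary. Five of the six cases are settled for rational probabilities. In the sixth, the algorithm works for rational and computable real probabilities, and the matching impossibility result is for the latter.

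Two results carry most of the classification. The first is that, without triggers, every unobservable plan can be replaced by an almost equally good plan prefix of bounded length. No ergodicity is assumed, and preconditions may fail. The second is that, with sensing, hidden coins already cause undecidability, even though every coin is revealed before it is used again.

Section 2 defines the planning problems, and Section 3 states the earlier results that we use. Section 4 contains the classification and its proof, and Section 5 concludes.

## 2 Probabilistic Planning with Typed Variables

Maps are written to the right of their arguments, so that $ef$ means first $e$ and then $f$.

### 2.1 Types of State Variables

**Definition 1 (Type)** *A type is a pair $\langle D,F\rangle$, where $D$ is a finite set of values and $F$ is a set of maps $D\to D$, called effects, that contains the identity and is closed under composition.*

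**Definition 2 (Cycle, flip-flop, trigger)** *A type has*

- *a cycle if there are values $x\ne y$ and effects $u,v$ with $xu=y$ and $yv=x$;*
- *a flip-flop if there are values $x\neq y$ and effects $g,e$ with $xg=yg=x$ and $xe=ye=y$;*
- *a trigger if there are effects $e,f,g$ with $ef\neq g$ and*

$$gg=g,\qquad ge=e,\qquad eg=g,\qquad gf=g,\qquad fg=f. \tag{1}$$

A flip-flop is a bit that can be overwritten, as in the decomposition theory of Krohn and Rhodes [1965]. Every flip-flop gives a cycle.

Every trigger gives a flip-flop. Choose $z$ with $zef\ne zg$, and put $x=zg$ and $y=xe$. Then

$$xg=x\quad\text{and}\quad xef\ne x. \tag{2}$$

As $xf=xgf=x$, we have $y\ne x$. Also $yg=x$, and $ye=y$ because $ee=ege=e$.

**Example 2.1** A constant parameter, a fact that is never deleted, and a level of wear that only increases have no cycle.

A variable whose effects are permutations has no flip-flop. Neither has a bounded counter that enters an absorbing error value when it leaves its range.

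If every effect is a permutation or the assignment of a constant, there is no trigger. Indeed, $g$ in (1) is then either the identity, so that $e=eg=g$ and $ef=g$, or constant, so that $ef=efg=g$. This covers all Boolean types.

A trap with values *idle*, *armed* and *sprung* has a trigger. The effect $e$ arms it, $g$ disarms it, $f$ springs it if it is armed, and nothing changes a sprung trap. ■

### 2.2 Concise Representation of POMDPs

**Definition 3 (Concise POMDP)** *A concise POMDP has finitely many finite-domain variables, each observable or hidden, an initial state, and finitely many operators. A state assigns a value to every variable. Every hidden variable has a type, and the hidden variables are the nodes of a directed graph without loops, the causal graph.*

*An operator consists of a precondition, a reward function from states to rationals in $[0,1]$, and a finite list of outcomes with positive probabilities that sum to 1. An outcome is a map from states to states. It changes each hidden variable by an effect of that variable's type. The choice of this effect depends only on the old values of the variable's parents and of the observable variables. The new values of the observable variables are arbitrary functions of the old state.*

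*A concise UMDP is a concise POMDP without observable variables.*

The conditions and functions may be given as Boolean circuits. An operator with several independent probabilistic effects takes this form when all its random choices are made in advance. If the causal graph has no arcs, the effects on different variables may still be correlated, and preconditions, rewards and sensors may still depend on all variables.

Probabilities are rational unless stated otherwise. A *computable real* probability is given by a program that approximates it to any requested accuracy.

### 2.3 Policies and Values

When an operator is applied and its precondition is true, its reward is obtained and an outcome is drawn independently of the past. If the precondition is false, the execution *fails*, and this and all later rewards are 0.

A policy maps sequences of observations to operators. For a UMDP it is an infinite sequence of operators. If $r_t$ is the expected reward at step $t$, the average reward of the policy is $\liminf_N \frac1N\sum_{t<N}r_t$. The *value* is the supremum of the average rewards of all policies.

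**Definition 4 (Approximability)** *A class of concise POMDPs is approximable if an algorithm, given a member and a rational $\epsilon>0$, computes the value within $\epsilon$. The class is gap-undecidable if, for every rational $0<\epsilon<1/2$, no algorithm distinguishes members of value at least $1-\epsilon$ from members of value at most $\epsilon$.*

## 3 Automata and Semigroups

A probabilistic automaton has a finite state set $Q$, a rational initial distribution $\pi$, a rational stochastic matrix $A_\sigma$ for each letter $\sigma$, and a 0/1 column vector $\chi$ marking the accepting states. It accepts $w=\sigma_1\cdots\sigma_n$ with probability $\mathrm{acc}(w)=\pi A_{\sigma_1}\cdots A_{\sigma_n}\chi$. We use the following known facts.

**(F1)** For every rational $0<\epsilon<1/2$, no algorithm distinguishes automata with $\sup_w\mathrm{acc}(w)\ge1-\epsilon$ from those with $\sup_w \mathrm{acc}(w)\le\epsilon$, even if there is a single initial state [Condon and Lipton, 1989; Madani *et al.*, 2003].

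**(F2)** The value of a finite UMDP, with arbitrary real probabilities, is the supremum of the average rewards of its eventually periodic policies [Chatterjee *et al.*, 2022]. That paper takes the lower limit inside the expectation, which gives the same value [Venel and Ziliotto, 2016].

**(F3)** Fix a morphism from nonempty words to a semigroup with $N$ elements. Give letters height 0. A word has height at most $h+1$ if it is a concatenation $w_1\cdots w_n$ of words of height at most $h$, where $n\le 2$ or all $w_i$ have the same idempotent image. Then every word has height at most $9N$ [Simon, 1990].

**(F4)** In a finite semigroup $E$, every element has an idempotent power, and there is a unique minimal ideal $I$. For $u\in I$ and $m\in E$ there is $m'\in E$ with $umm'=u$. For $u,w\in I$ there is an idempotent $g\in I$ with $gu=u$ and $wg=w$. If $k\in I$ is idempotent, then $kEk$ is a group with identity $k$ [Rhodes and Steinberg, 2009, Appendix A].

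## 4 Approximability Results

Table 1 gives the condition on the types under which each planning problem is approximable.

| causal graph | UMDP | POMDP |
|---|---|---|
| no arcs | no trigger\* (C11, T16) | no cycle (T12, T15) |
| acyclic | no flip-flop (C11, T13) | no cycle (T12, T15) |
| arbitrary | no cycle (T12, T13) | no cycle (T12, T15) |

Table 1: Criteria for approximability, with references to the corollary and theorems. In the starred entry, necessity is for computable real probabilities.

**Theorem 5** *Let $\Gamma$ be any set of types. Fix an entry of Table 1, and consider the problems of that entry whose hidden variables have types in $\Gamma$.*

1. *If all types in $\Gamma$ satisfy the condition of the entry, the class is approximable, and a finite-state policy within $\epsilon$ of the value can be computed.*
2. *If some type in $\Gamma$ violates the condition and the entry is not starred, the class is gap-undecidable.*
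3. *For the starred entry with computable real probabilities, the class is approximable if and only if no type in $\Gamma$ has a trigger.*

The theorem is the conjunction of the results named in the table. We first give the two algorithms and then the three reductions.

### 4.1 Unobservable Problems without Triggers

Fix a concise UMDP with state set $S$. Let $M$ be the monoid of maps on $S$ generated by all outcomes. Then $\langle S,M\rangle$ is itself a type. *In Lemmata 6–9 we assume that it has no trigger.*

For an idempotent $g\in M$, let $R_g=\{x\in M: xM=gM\}$. For $x,y\in R_g$, write $x\approx y$ if $xt=yt\in R_g$ for some $t\in M$.

**Lemma 6** *(a) If $x\approx y$, $q\in Mg$ and $xq\in R_g$, then $yq=xq$.*

*(b) The relation $\approx$ is an equivalence. Every $m\in M$ induces a partial injection $[x]\mapsto[xm]$ on its classes, defined exactly when $xm\in R_g$.*

*Proof:* (a) By multiplying the witness $t$ on the right, we may assume $xt=yt=g$. The element $s=xq$ lies in $gMg$ and in $R_g$. It is therefore right-invertible, and hence invertible, in the finite monoid $gMg$. Put $q'=qs^{-1}$, so that $xq'=g$ and $q'g=q'$. Define
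$$g'=tx,\qquad e'=ty,\qquad f'=q'x .$$
Since $xt=yt=xq'=g$, $gx=x$ and $gy=y$, these three elements satisfy (1). There is no trigger, so $tyq'x=tx$. Multiplying by $x$ on the left and by $t$ on the right gives $yq'=g$. Hence $yq=yq's=s=xq$.

(b) Reflexivity and symmetry are clear. If $x\approx y\approx z$, choose $q\in Mg$ with $xq=g$. By (a), $yq=zq=g$, so $x\approx z$.

If $x\approx y$ and $xm\in R_g$, choose $q\in Mg$ with $xmq=g$. By (a), $ymq=g$. Thus $ym\in R_g$ and $xm\approx ym$. Conversely, $xm\approx ym$ implies $x\approx y$ by definition. □

For a word $w$ of operators, let $X_w\in M$ be the product of their random outcomes, ignoring preconditions. Let $p>0$ be a rational lower bound on the outcome probabilities, and put $c=p^{|M|}$.

The next lemma gives lower bounds that do not depend on the length of $w$. The support-counting argument is familiar from products of averaging matrices [Lorenz, 2005].

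**Lemma 7** *Let $w$ be any word.*

*(a) If $g$ is idempotent and $gX_w\in R_g$ surely, then each class of $\approx$ contains $gX_w$ with probability 0 or at least $c$.*

*(b) For every $x\in M$, the probability that $xX_wM\ne xM$ is 0 or at least $c$.*

*Proof:* Start from $g$ and apply the operators of $w$ in turn. We claim that, as long as leaving $R_g$ has been impossible, each class in the current support $Y$ has probability at least $p^{|Y|-1}$.

This holds initially. By Lemma 6, every outcome of the next operator maps $Y$ injectively into the next support $Y'$. If $|Y'|=|Y|$, all these maps are bijections, and each new probability is an average of old ones. If $|Y'|>|Y|$, each new probability is at least $p\cdot p^{|Y|-1}\ge p^{|Y'|-1}$. This proves the claim and (a).

At the first step at which leaving $R_g$ is possible, it has probability at least $p^{|Y|}\geq c$. A product never returns to $R_g$. This proves (b) for idempotent $x$.

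For general $x$, choose an idempotent $g$ with $xg=x$ and $|gM|$ minimal. The identity is a candidate, so $g$ exists. It suffices to show that $xmM=xM$ if and only if $gmM=gM$. If $g=gmz$, then $x=xmz$. Conversely, if $x=xmz$, then $x$ is fixed by $gmz$ and by its idempotent power $g'$. We have $g'M\subseteq gmM\subseteq gM$, and minimality forces equality. □

Let $P_w$ be the stochastic matrix of $w$ on $S$ when preconditions are ignored. The *support* of $w$ is the set of possible values of $X_w$. Taking supports is a morphism into the semigroup of subsets of $M$.

If $E\subseteq M$ satisfies $EE=E$, the *recurrent classes* of $E$ are the minimal nonempty sets $C\subseteq S$ with $CE\subseteq C$. They are pairwise disjoint.

**Lemma 8** *One can compute $J$ with the following property. Let $w$ be a concatenation of $J$ words that all have the same support $E=EE$. Then every row of $P_w$ has mass at least $1/2$ on the recurrent classes of $E$. Two rows indexed by states of the same recurrent class have total variation distance at most $1/2$.*

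*Proof:* Call the $J$ words *blocks*. Let $n=|M|$, let $I$ be the minimal ideal of $E$, let $k\in I$ be idempotent, and let $G=kEk$.

*Reaching $I$.* Let $x\in E\setminus I$. Then $xkM\ne xM$. Otherwise $x\in xkM$, and an idempotent $g\in I$ with $gxk=xk$ would give $x=gx\in I$.

Since $k$ is a possible product of every block, Lemma 7(b) shows that the next block makes $xM$ strictly smaller with probability at least $c$. This can happen at most $n-1$ times. Hence any $n$ consecutive blocks have their product in $I$ with probability at least $c^n$.

For $u\in I$ and $z\in S$, the set $zuE$ is closed under $E$ and contains $zu$. By (F4), each of its states can be mapped back to $zu$. Thus $zu$ lies in a recurrent class.

*Products in $I$.* For $u,v\in I$ we have
$$ukv=uv. \tag{3}$$
To see this, take an idempotent $g\in I$ with $gu=u$ and $vg=v$. By (F4), the elements $u$, $uk$ and $uv$ lie in $R_g$. Moreover $u\approx uk$, with witness $k$. Now (3) is Lemma 6(a) with $q=v$.

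By (3), the map $m\mapsto kmk$ is a morphism from $E$ onto $G$, and
$$umv=u(kmk)v\qquad(u,v\in I,\ m\in E). \tag{4}$$

*Mixing in $G$.* Let $X$ be the product of one block. Then $kX\in R_k$ surely, and $kX\approx kXk$. Distinct elements of $G$ are inequivalent, by Lemma 6(a) with $q=k$. By Lemma 7(a), $kXk$ therefore takes every value in $G$ with probability at least $c$. Its distribution is a mixture in which the uniform distribution has weight at least $c$. So the image in $G$ of the product of $l$ blocks is within $(1-c)^l$ of uniform.

*Conclusion.* Choose $i$ with $(1-c^n)^i\le1/12$, and put $J=3in$. Let $Y,Z,W$ be the products of the three thirds of the blocks. Each of $Y$ and $W$ is outside $I$ with probability at most $1/12$. This gives the first assertion.

Also $kZk$ is within $1/12$ of a uniform element $U$ of $G$ that is independent of $Y$ and $W$. By (4), the distributions of $YZW$ and $YUW$ are within $1/4$.

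Let $C$ be a recurrent class. The group $G$ permutes $Ck$. It does so transitively: for $z,z'\in Ck$ there is $m\in E$ with $z'=zm$, and then $z'=zkmk$. Thus for $z\in C$, the state $zYU=(zYk)U$ is uniform on $Ck$, whatever $z$ and $Y$ are. The distribution of $zYUW$ is therefore the same for all $z\in C$. This gives the second assertion. □

We now take preconditions into account. Let $K_w\le P_w$ be the substochastic matrix of the executions of $w$ that do not fail. A *subdistribution* is a nonnegative row vector $b$ with $\|b\|\le1$, where $\|\cdot\|$ is the $\ell_1$ norm. Define the *deficit*
$$\Delta(b,b')=\|(b-b')^+\| .$$
It satisfies the triangle inequality, and it does not increase when both arguments are multiplied by the same substochastic matrix.

The difficulty in shortening a plan is that removing a part of it may increase the probability of failure later on. We cut only between points at which all non-negligible probabilities agree up to a small *relative* error.

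**Lemma 9** *Given a rational $0<\epsilon<1$, one can compute $L$ such that for every subdistribution $b$ and every word $w$ there is a word $w'$ of length at most $L$ with $\Delta(bK_w,bK_{w'})\le\epsilon$.*

*Proof:* Apply (F3) to the support morphism. We compute a bound for words of height at most $h$, for every $\epsilon$, by induction on $h$. Letters need no shortening.

Suppose a word is a concatenation of at most $N$ words of smaller height. Shorten each of them with error $\epsilon/N$, using the subdistribution at which it originally starts. The deficits add up to at most $\epsilon$.

It therefore suffices to treat $w=w_1\cdots w_n$, where all blocks $w_t$ have the same support $E=EE$, and to find a subsequence of computably many blocks with deficit at most $\epsilon/2$.

Put $\eta=\epsilon/4$. Choose $i\geq 1$ so large that $\delta=2^{-i}$ and $\Pi=(i/\eta+3)^{|S|}$ satisfy
$$\Pi\,(|S|+3)\,\delta\le\epsilon/4 .$$
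This is possible because $\Pi$ is polynomial in $i$. Let $j=iJ$. We may assume $n\ge j$.

Write $b_t=bK_{w_1\cdots w_t}$. The *profile* of $b_t$ records for each state $z$ either that $b_t(z)\le\delta$ or, if this is false, the integer $\lfloor\log_{1+\eta}b_t(z)\rfloor$. There are at most $\Pi$ profiles.

Keep the first $j$ blocks and put $s=j$. While $s\le n-j$, do the following.

1. Let $t$ be the last index in $[s,n-j]$ such that $b_t$ has the profile of $b_s$.
2. Delete blocks $s+1,\dots,t$, and keep blocks $t+1,\dots,t+j$.
3. Put $s=t+j$.

Finally keep the remaining blocks. No profile is used twice, so at most $(\Pi+2)j$ blocks are kept.

Consider one iteration. Let $K$ and $P$ be the matrices of the $j$ kept blocks, with and without preconditions. The iteration adds at most $\Delta(b_tK,b_sK)$ to the deficit. Put $u=(b_s-b_t)^+$. Since $K\le P$,
$$(b_t-b_s)K\le(b_t-b_s)P+u(P-K).$$
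The profiles agree, so $u(z)\le\eta b_t(z)+\delta$ for every $z$. Therefore
$$\|u(P-K)\|\le\eta\,(\|b_t\|-\|b_{t+j}\|)+|S|\delta .$$

It remains to bound $\Delta(b_tP,b_sP)$. Let $P'$ be the matrix of the deleted blocks without preconditions, so that $b_t\le b_sP'$. Write $b_s=\beta+\beta'$, where $\beta$ is the part on the recurrent classes of $E$. As $s\ge j$, Lemma 8 gives $\|\beta'\|\le\delta$.

The vector $\beta P'-\beta$ is supported on the recurrent classes and sums to zero on each. By Lemma 8, every $J$ blocks at least halve its norm. Thus
$$\Delta(b_tP,b_sP)\le\|(\beta P'-\beta)P\|+\|\beta'\|\le3\delta .$$

The differences $\|b_t\|-\|b_{t+j}\|$ belong to disjoint parts of $w$ and sum to at most 1. The total deficit is at most $\eta+\Pi(|S|+3)\delta\le\epsilon/2$. □

**Theorem 10** *The concise UMDPs whose outcome monoid has no trigger are approximable, also with computable real probabilities. An eventually periodic policy within $\epsilon$ of the value can be computed.*

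*Proof:* Let $V$ be the value and $b_0$ the initial distribution. Call the vectors $b_0K_w$ *reachable*. Let $v_n(b)$ be the largest expected reward per step of a word of length $n$ started from $b$. Let $U_n$ be the supremum of $v_n$ over the reachable vectors.

The function $v_n$ is a maximum of linear functions with coefficients in $[0,1]$, so $v_n(b)\le v_n(b')+\Delta(b,b')$. By Lemma 9, $U_n$ can be computed to any accuracy by examining finitely many words.

We next show $V=\inf_nU_n$, a form of a result of Renault [2011]. Cutting a policy into pieces of length $n$ gives $V\le U_n$. For the converse let $u=\inf_nU_n$. We may assume $u>0$ and take $0<\epsilon<u$.

For every $m$ there are a reachable vector and a word of length $m$ all of whose nonempty prefixes have average reward at least $u-\epsilon$ from that vector. Otherwise every word, started from any reachable vector, could be cut into pieces of smaller average and a remainder shorter than $m$. This would give $U_n\le u-\epsilon+m/n$, which is impossible for large $n$.

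By compactness there are a limit $b^*$ of reachable vectors and an infinite word all of whose nonempty prefixes have average at least $u-\epsilon$ from $b^*$. Reaching a vector within $\epsilon$ of $b^*$ and then following this word yields at least $u-2\epsilon$. Hence $V\ge u$.

We can thus enumerate rational upper bounds whose infimum is $V$. By (F2), eventually periodic policies give lower bounds whose supremum is $V$. Each such policy defines a finite Markov chain with a known graph. Its average reward is obtained from nonsingular linear systems, and can be approximated also when the probabilities are computable reals. Run the two enumerations until the bounds are within $\epsilon$. □

**Corollary 11** *The conclusion of Theorem 10 holds for concise UMDPs in which*

*(a) the causal graph has no arcs and no type has a trigger, or*

*(b) the causal graph is acyclic and no type has a flip-flop.*

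*Proof:* Let $e,f,g\in M$ satisfy (1). We show $ef=g$.

In case (a), every element of $M$ acts on each variable by a fixed effect of its type. The equations (1) hold for each variable separately, and hence so does $ef=g$.

In case (b), order the variables topologically. Every element of $M$ changes a variable by an effect that is determined by the earlier variables, because this property is preserved by composition. Suppose $zg\ne ze$ for some state $z$. The map $g$ sends both $zg$ and $ze$ to $zg$, and $e$ sends both to $ze$. Consider the first variable on which these two states differ. There $g$ uses the same effect in both states, and so does $e$. These two effects form a flip-flop, a contradiction. Hence $e=g$ and $ef=gf=g$. □

By Example 2.1, part (a) covers STRIPS operators with preconditions and unconditional probabilistic effects, and their multi-valued analogues. It also covers all UMDPs with rational doubly stochastic matrices, since these are mixtures of permutations.

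### 4.2 Problems without Cycles

Without cycles, the hidden state can change only boundedly often, although the agent may observe and act forever. The next proof discards small probabilities from beliefs, an operation also used by Fijalkow *et al.* [2026]. Here a discarded state can become possible again. We control this by making the threshold depend on the state.

**Theorem 12** *The concise POMDPs in which no type has a cycle are approximable, for arbitrary causal graphs. A finite-state policy within $\epsilon$ of the value can be computed.*

*Proof:* Let $\epsilon<1$. Write states as $(o,h)$, where $h\in H$ is the hidden part. Represent failure by an absorbing observation with reward 0; this does not change the value.

In every type, reachability between values is a partial order. So we can assign to each $h$ a rank in $\{0,\dots,d\}$ that strictly increases whenever $h$ changes. Let $1/p$ be a common denominator of the transition probabilities. Put
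$$\theta=\frac{\epsilon}{2|H|(1+d/p)},\qquad \tau_r=\theta^{r+1},\qquad\tau=\tau_d .$$

We attach to the process a monitor that maintains a distribution $b$ on $H$, initially concentrated on the initial hidden state. After each step it computes the Bayesian update $b'$ and the set
$$Z=\{h: 0<b'(h)<\tau_{\mathrm{rank}(h)}\}.$$
If the true hidden state is in $Z$, the monitor *stops*. Otherwise it replaces $b$ by $b'$ conditioned on the complement of $Z$. This is defined because $|H|\theta<1$.

By induction, $b$ is the distribution of the hidden state given the observations and given that the monitor has not stopped. Every nonzero $b(h)$ is at least $\tau_{\mathrm{rank}(h)}$. The following estimates hold for every policy and count steps up to the stop.

*The monitor rarely stops.* Fix $h$ of rank $r\ge1$. Consider a step at which some other state in the support of $b$ can move to $h$. At such a step the hidden state changes with conditional probability at least $p\tau_{r-1}$. It changes at most $d$ times, so the expected number of these steps is at most $d/(p\tau_{r-1})$.

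After $h$ has been in $Z$, it can be in $Z$ again only through such a step. The probability of stopping at $h$ is therefore at most
$$\tau_r\left(1+\frac d{p\tau_{r-1}}\right)\le\theta\,(1+d/p).$$
A state of rank 0 is in $Z$ at most once, so the last bound holds for it too. The monitor stops with probability at most $\epsilon/2$.

*Few steps change $b$.* Call a step *moving* if some state in the support of $b$ can change. As above, the expected number of moving steps is at most $d/(p\tau)$.

Call a step *informative* if it is not moving and two states in the support give different distributions of the next observation. Steps that are neither moving nor informative leave $b$ unchanged.

Let $\Phi(b)=\sum_hb(h)^2$, and put $\Phi=1$ at the stop. By convexity, the test for $Z$ does not decrease the expectation of $\Phi$. At an informative step there are an observation $o'$ and a state $h$ in the support with $|\Pr(o'\mid h)-\Pr(o')|\ge p/2$. By Bayes' rule, $\mathbb E|b'(h)-b(h)|\ge p\tau/2$. Since $\mathbb E b'=b$,
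$$\mathbb E\Phi(b')-\Phi(b)=\mathbb E\sum_h(b'(h)-b(h))^2\ge(p\tau/2)^2 .$$
A moving step decreases $\Phi$ by at most 1, and $0\le\Phi\le1$. The expected number of moving or informative steps is thus at most
$$W=\frac d{p\tau}+\left(\frac2{p\tau}\right)^2\left(1+\frac d{p\tau}\right).$$

*A finite MDP.* Let the monitor also stop when the number of these steps exceeds $2W/\epsilon$. By Markov's inequality, it now stops with probability at most $\epsilon$.

The observation, the distribution $b$ and the count of these steps take finitely many values, which can be listed. Together with an absorbing stopped state of reward 0, they form a rational, fully observable MDP. Its rewards are the $b$-averages of the original rewards. Its value $V'$ and an optimal stationary policy are computable [Puterman, 1994].

Before the stop, the state of this MDP is a function of the observations. Policies therefore translate in both directions, with arbitrary choices on histories that can occur only after the stop. At every step, the expected reward in the POMDP is at least that in the MDP and exceeds it by at most $\epsilon$. Hence the value lies in $[V',V'+\epsilon]$, and the optimal policy of the MDP gives the required finite-state policy. □

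### 4.3 Unobservable Problems with Flip-Flops

The reductions below repeat an experiment until one of two rare events occurs. This technique goes back to Freivalds [1981] and Condon and Lipton [1989].

**Theorem 13** *The concise UMDPs whose variables all have one fixed type are gap-undecidable in each of the following cases, even without preconditions.*

*(a) The type has a flip-flop, and causal graphs are acyclic.*

*(b) The type has a cycle, and causal graphs are arbitrary.*

*Proof:* (a) A flip-flop provides Boolean variables that can be set, cleared or left unchanged. Take an automaton as in (F1), with initial state $q_0$. We use a register of such variables that holds a state of the automaton, and two further variables *alive* and *good*. Initially the register holds $q_0$, *alive* is true and *good* is false. The reward is 1 if *good* is true and 0 otherwise.

The operator for a letter $\sigma$ draws a pair $(q,q')$ with probability $A_\sigma(q,q')/|Q|$. It writes $q'$ to the register, and it clears *alive* if the old content was not $q$.

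There is one more operator, $\#$. If *alive* is true, it assigns to *good* whether the register holds an accepting state. In all cases it resets the register to $q_0$ and sets *alive*. The causal graph is acyclic, in the order register, *alive*, *good*.

A round $w\#$ changes the probability of *good* from $\gamma$ to
$$(1-|Q|^{-|w|})\,\gamma+|Q|^{-|w|}\,\mathrm{acc}(w).$$
This probability never exceeds $\sup_w\mathrm{acc}(w)$, and it tends to $\mathrm{acc}(w)$ when $w\#$ is repeated. So the value is $\sup_w\mathrm{acc}(w)$, and (F1) applies.

(b) Let $xu=y$ and $yv=x$. Represent each Boolean variable of (a) by two variables that always have the same value in $\{x,y\}$, each a parent of the other. To set the pair, apply $u$ to each variable if the other has value $x$. To clear it, apply $v$ to each if the other has value $y$. □

### 4.4 Partially Observable Problems with Cycles

A cycle alone need not allow hidden information to be overwritten. It only provides a coin that can be tossed, and later restored once its value is known. We therefore do not simulate an automaton in the hidden state. Instead, the plan writes down the automaton's successive distributions in unary and in reverse order, and the coins check linear inequalities between these numbers.

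It is undecidable whether an automaton has a word with $\mathrm{acc}(w)>1/2$, by (F1). We may assume that $\pi$ and all $A_\sigma$ are strictly positive, by a variant of a device of Turakainen [1969]. Take two copies of the automaton with complementary accepting sets, and start in the first. Initially and at every step, jump with probability $1/2$ to a uniformly random state of the two copies. By symmetry, the new acceptance probability is $\frac12+2^{-|w|-1}(\mathrm{acc}(w)-\frac12)$.

Fix such an automaton and a word $w=\sigma_1\cdots\sigma_n$. The unknowns are row vectors $x_0,\dots,x_n$ indexed by $Q$, and numbers $s_0,z_0,\dots,z_n$. Write $|x|$ for the sum of the entries of $x$, and put $s_{j+1}=s_j+|x_j|+z_j$. Consider the following inequalities, for all $q\in Q$.

$$\begin{aligned}
\text{(I1)}\quad& \pi(q)s_0-x_0(q)>0,\\
\text{(I2)}\quad& |x_j|+z_j>s_j &&(0\le j\le n),\\
\text{(I3)}\quad& 2(x_jA_{\sigma_{j+1}})(q)+|x_j|-x_{j+1}(q)>s_j&&(0\le j<n),\\
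\text{(I4)}\quad& 2x_n\chi>s_n .
\end{aligned}$$

**Lemma 14** *The inequalities have a solution in nonnegative integers if and only if $\mathrm{acc}(w)>1/2$.*

*Proof:* Let $b_j=\pi A_{\sigma_1}\cdots A_{\sigma_j}$. In a solution, (I1) gives $s_0>0$, and (I2) gives $s_j\ge2^js_0$.

We show $x_j\le2^js_0b_j$ by induction. For $j=0$ this follows from (I1). If it holds for $j$, then $|x_j|\le s_j$, and (I3) gives $x_{j+1}\le2x_jA_{\sigma_{j+1}}\le2^{j+1}s_0b_{j+1}$. Now (I4) gives $2^{n+1}s_0\,\mathrm{acc}(w)>2^ns_0$.

Conversely, let $\mathrm{acc}(w)>1/2$ and put $s_0=1$. Determine the other unknowns successively so that in (I1)–(I3) the left side exceeds the right side by exactly $\eta$. For $\eta=0$ this gives $x_j=2^jb_j$ and $s_j=2^j$, so all $x_j$ are strictly positive and (I4) holds. Both properties persist for a small rational $\eta>0$.

The induction above again gives $|x_j|\le s_j$, so $z_j=s_j+\eta-|x_j|>0$. The system is homogeneous, and multiplying by a common denominator gives an integer solution. □

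**Theorem 15** *Fix a type that has a cycle. The concise POMDPs whose hidden variables have this type are gap-undecidable, even without preconditions and without arcs in the causal graph.*

*Proof:* Fix $0<\epsilon<1/2$ and a strictly positive automaton. We construct a POMDP whose value is 1 if some word has $\mathrm{acc}(w)>1/2$, and at most $\epsilon$ otherwise.

*Descriptions.* A word and nonnegative integer values of the unknowns are described by blocks $n,n-1,\dots,0$ and an end block, in this order. Block $j$ consists of $x_j(q)$ *units* of kind $q$, for each $q$, and $z_j$ padding units. The end block consists of $s_0$ padding units. Thus exactly $s_j$ units follow block $j$.

Each block is preceded by a header. The header of block $j\geq1$ names $\sigma_j$, and the last two blocks have special headers. A final symbol ends the description. Descriptions form a regular language, and its symbols are the operators of the POMDP.

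Each inequality has a *window* of one or two consecutive blocks:

- block 0 and the end block for (I1);
- block $j$ for (I2);
- blocks $j+1$ and $j$ for (I3);
- block $n$ for (I4).

Each inequality then has the form $\ell>t$. Here $t$ is the number of units after the window, and $\ell=\sum_a\ell(a)$ is a sum over the units $a$ in the window. The coefficients $\ell(a)$ are at least $-1$ and come from a finite set of rationals determined by the automaton.

At most $2|Q|+2$ windows contain any block. A finite controller can therefore keep track of the open windows and their coefficients. Let $\theta=2^{-K}$, where $K$ is a common denominator of the coefficients.

*The POMDP.* There are $2|Q|+2$ hidden variables, called coins. Name the two values of the cycle *tails* and *heads*. Initially all coins show tails. The observable variables hold the controller and a mode. The modes *won* and *lost* are absorbing, and the reward is 1 in *won* and 0 elsewhere.

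In an *attempt*, the policy supplies a description symbol by symbol. A syntax error leads to *lost*. Otherwise the operators act as follows.

1. At a header or the final symbol, the windows that end there are closed. If one of their coins shows heads, the mode becomes *lost*. Otherwise their coins become free. Each window that begins then receives a free coin, which is turned to heads with probability $1-\epsilon$, independently.
2. At a unit $a$, the attempt continues with probability $\theta$ if all coins show tails. It continues with probability $\theta^{1+\ell(a)}$ if only the coin of the inequality $\ell>t$ shows heads. It continues with probability 0 if several coins show heads.
3. If the attempt does not continue, all coin values are copied to observable variables. The next step turns the heads back to tails and starts a new attempt.
4. If the final symbol does not lead to *lost*, the mode becomes *won*.

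All these probabilities are rational. The choice in item 2 is implemented by drawing a uniform integer and setting an observable variable according to a state-dependent threshold. The effects on the coins depend only on the outcome and the observable variables, so the causal graph has no arcs.

*One attempt.* Until an attempt ends, its observations are determined by the operators. A policy therefore follows a fixed sequence of operators in each attempt. It can win only if this sequence is a complete description.

Suppose that the description has $m$ inequalities and $T$ units. Winning requires every toss to give tails, so its probability is
$$\omega=\epsilon^m\theta^T .$$
Fix an inequality $\ell>t$, and let $m'\le m$ be the number of tosses made before its window closes. Consider the event that only its own toss among these gives heads and that the attempt continues until the window closes. This event is a loss, and its probability is
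$$(1-\epsilon)\,\epsilon^{m'-1}\,\theta^{T-t+\ell}=\omega\cdot\frac{1-\epsilon}{\epsilon^{\,m-m'+1}}\cdot\theta^{\ell-t}. \tag{5}$$

*No word is accepted with probability above $1/2$.* By Lemma 14, every description has an inequality with $\ell\le t$. By (5), every attempt is at least $(1-\epsilon)/\epsilon$ times as likely to lose as to win. Summing over the attempts, every policy wins with probability at most $\epsilon$. So the value is at most $\epsilon$.

*Some word is accepted with probability above $1/2$.* Take a solution from Lemma 14. Its blocks are nonempty, by (I1) and (I2). After multiplying it by a large integer, we have $\ell-t\ge N$ in every inequality. Here $N$ is as large as we like, and $m$ is unchanged.

The events in (5) are now the only ways to lose. Indeed, suppose the attempt is lost at the close of some window, and a second toss made before that moment gave heads. If the second window had closed earlier, the attempt would have been lost then. Otherwise both coins showed heads during the preceding block, and the attempt could not have continued through it.

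The probability of losing is thus at most $\omega\,m\epsilon^{-m}\theta^N$. The policy that repeats this description until it wins or loses has average reward at least $1/(1+m\epsilon^{-m}\theta^N)$. As $N$ is arbitrary, the value is 1. □

### 4.5 Unobservable Problems with Triggers

A trigger can accumulate rare events. Gimbert and Oualhadj [2010] showed that competition between such events can make a value discontinuous in the probabilities. We show that every trigger permits this.

**Theorem 16** *Fix a type that has a trigger. From reals $\alpha_1,\alpha_2,\beta_1,\beta_2>1$ one can construct a concise UMDP with three variables of this type and no causal arcs, whose probabilities are fixed rational functions of the four reals. Its value is at least $1/2$ if*
$$\log\alpha_1\cdot\log\alpha_2<\log\beta_1\cdot\log\beta_2, \tag{6}$$
*and less than $2/5$ otherwise. Consequently, with computable real probabilities these UMDPs are not approximable.*

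*Proof:* Let $e,f,g,x$ satisfy (1) and (2), and put $h=ef$. The type has a flip-flop, which provides Boolean variables $y_1$ and $y_2$, initially true. The third variable $z$ initially has the value $xe$. The reward is 1 if $zg\ne x$ and 0 otherwise. Let $\kappa=1/(2\alpha_1\alpha_2)$.

For $\{i,j\}=\{1,2\}$, the operator $a_i$ makes three independent choices:

- it keeps $z$ with probability $\kappa$, and otherwise applies $g$ to it;
- it keeps $y_i$ with probability $\kappa\alpha_i$, and otherwise clears it;
- it keeps $y_j$ with probability $\kappa/\beta_j$, and otherwise clears it.

The operator $\#$ has the precondition $\neg y_1\wedge\neg y_2$. It applies $fe$ to $z$ and sets $y_1$ and $y_2$.

A round, ending in $\#$, *fires* if $g$ was never applied to $z$ in it. By (1), after $k$ firings the value of $z$ is $xh^k$ or $xh^ke$. In both cases $zg=xh^k$.

A round with $n_i$ occurrences of $a_i$ fires with probability $\phi=\kappa^{n_1+n_2}$. Independently of this, it fails with a probability $\psi$ that satisfies
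$$\phi\max(\rho_1,\rho_2)\le\psi\le\phi\,(\rho_1+\rho_2),\qquad\rho_1=\alpha_1^{n_1}\beta_1^{-n_2},\quad\rho_2=\alpha_2^{n_2}\beta_2^{-n_1}.$$
Taking logarithms shows that some $n_1,n_2$ make both $\rho_i<1$ if and only if (6) holds.

If (6) is false, then $\psi\ge\phi$ in every round. Let $\lambda$ be the sum of $\phi$ over the rounds completed by some step. The expected reward at that step is at most $\lambda\exp(-\lambda)\le\exp(-1)<2/5$.

If (6) holds, large multiples of suitable $n_1,n_2$ make $\psi/\phi$ tend to 0. Repeat such a round $N=\lceil(\phi\psi)^{-1/2}\rceil$ times, and then apply $a_1$ forever. The probability of failure tends to 0. The number $k$ of firings is binomial with variance tending to infinity, so the total variation distance between $k$ and $k+1$ tends to 0. By (2), $xh^k$ and $xh^{k+1}$ cannot both equal $x$. Hence the value is at least $1/2$.

Finally, take $\alpha_2=\beta_1=\beta_2=2$. Given a Turing machine, let $\alpha_1=2-2^{-T}$ if it halts after $T\ge1$ steps, and $\alpha_1=2$ if it never halts. A program for this real can be constructed from the machine, and (6) holds exactly when the machine halts. □

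For rational probabilities, Theorem 16 does not prove undecidability. It does show that an approximation algorithm for any one type with a trigger would decide the equation $\log\alpha_1\log\alpha_2=\log\beta_1\log\beta_2$ for rational arguments greater than 1. The four exponentials conjecture would give a decision procedure for this equation, and we know of no unconditional one. Related obstacles arise in the comparison of probabilistic and weighted automata [Daviaud *et al.*, 2021; Chistikov *et al.*, 2022].

## 5 Conclusions

We have classified average-reward planning by the types of its hidden variables. With sensing, or with arbitrary causal dependencies, any type that can return to an earlier value makes approximation impossible. Without sensing, acyclic dependencies tolerate cycles but not flip-flops. Without either, approximation is possible for all types without a trigger, including those of STRIPS. This last condition is also necessary when probabilities are computable reals.

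Three questions remain open. The first is the classification of unobservable problems with triggers, rational probabilities and no causal arcs. The second is the complexity of the approximable cases, since our algorithms establish computability and are not efficient. The third is the corresponding classification for exact thresholds, which we have not considered.
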